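\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Anisotropic Consensus-Based Optimization Has an Implicit $\ell^0$ Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Implicit $\ell^0$ Penalty of Anisotropic CBO}
\institute{}
\maketitle

\begin{abstract}
The mean-field convergence rates of isotropic and anisotropic consensus-based
optimization (CBO) agree once the isotropic noise is divided by $\sqrt d$. We ask
what then distinguishes the two methods, and show that anisotropic CBO measures
distance by counting coordinates. When the swarm collapses at $x$, the mass near
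$y$ decays at the exact exponential rate $\gamma\|y-x\|_0$, with an explicit
constant $\gamma$. If the weight parameter grows like $\kappa t$, the weighted
swarm concentrates on the points that cannot be improved by more than
$\gamma/\kappa$ per modified coordinate. No convexity or separability is needed.
A converse holds up to less than one coordinate, and for $|v|^2$ the possible
limits are dense in a cube of half-width exactly $\sqrt{\gamma/\kappa}$. It follows
that, at equal convergence rate, either diffusion type can beat the other by a
factor of order $d$. We also obtain a dimension-independent weight parameter for
approximately separable objectives.
\end{abstract}

\section{Introduction}

Consensus-based optimization (CBO) is a derivative-free method for finding
\[
v^*\in\argmin_{v\in\R^d}\CE(v),
\]
where $\CE$ may be nonconvex and nonsmooth. Its particles drift towards a weighted
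average of their positions, and are perturbed in proportion to their distance from
it. In the mean-field limit a typical particle solves
\[
dV_t=-\lambda\big(V_t-v_\alpha(\rho_t)\big)dt+\sigma D\big(V_t-v_\alpha(\rho_t)\big)dB_t,
\qquad \rho_t=\operatorname{Law}(V_t).
\]
The consensus point $v_\alpha(\varrho)$ is the mean of the Gibbs measure
\[
d\pi_\alpha(\varrho):=\frac{e^{-\alpha\CE}\,d\varrho}{\int e^{-\alpha\CE}\,d\varrho}.
\]
The diffusion is called isotropic if $D(z)=|z|\,\mathrm{Id}$ and anisotropic if
$D(z)=\operatorname{diag}(z)$.

Fornasier, Klock and Riedl~\cite{FKR22,FKR24} proved that, for large $\alpha$, the
quantity $\E|V_t-v^*|^2$ decays to any prescribed accuracy. The rate is essentially
$2\lambda-\sigma^2$ for anisotropic and $2\lambda-d\sigma^2$ for isotropic
diffusion. This contrast, shown in \cite[Figure~1]{FKR22}, is the usual argument for
anisotropic diffusion in high dimensions. It disappears, however, when the isotropic
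method is run with $\sigma/\sqrt d$ in place of $\sigma$. We therefore ask:
\begin{quote}
\emph{At equal convergence rate, what does anisotropic diffusion change, and is the
change an improvement?}
\end{quote}

To treat both types at once, write $d=nK$, split $v=(v_1,\dots,v_K)$ into blocks
$v_k\in\R^n$, set $s:=\sigma/\sqrt n$, and consider
\begin{equation}\label{eq:dyn}
dV_{t,k}=-\lambda(V_t-m_t)_k\,dt+s\,|(V_t-m_t)_k|\,dB_{t,k},\qquad k=1,\dots,K,
\end{equation}
with $m_t=v_{\alpha_t}(\rho_t)$ and independent Brownian motions in $\R^n$. For $n=1$
this has the law of anisotropic CBO, and for $n=d$ it is rescaled isotropic CBO.
The identity behind the convergence rate,
\[
\frac d{dt}\E|V_t-v^*|^2=-2\lambda\,\E\langle V_t-v^*,V_t-m_t\rangle+\sigma^2\E|V_t-m_t|^2,
\]
is the same for every $n$. We allow $\alpha$ to grow in time, as it does in
implementations such as \cite[Section~4]{FKR22}.

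\subsubsection{Prior Arts.}
CBO was introduced in~\cite{PTTM17}, and its anisotropic version in~\cite{CJLZ21}.
Consensus formation at fixed $\alpha$ from well-prepared data is shown
in~\cite{CCTT18,CJLZ21}. The global analysis of~\cite{FKR22} rests on a lower bound
$ce^{-pt}$ for the mass of a cube of radius $r$ around $v^*$, with $p$ of order
$d(1+M^2/r^2)$ if the consensus point stays within distance $M$ of $v^*$
\cite[Proposition~2]{FKR22}. Later work covers the discrete algorithm~\cite{BRV25},
positivity of the isotropic density~\cite{FS25}, and regularity of the anisotropic
one~\cite{LH26}.

Closest to our question is the work of Bonandin, Riedl and Veneruso~\cite{BRV26}.
For additively separable objectives and product initial laws, they show that the
value of $\alpha$ needed by anisotropic CBO depends on the dimensions of the summands
rather than on $d$, and they deduce complexity bounds for the algorithm. Fiedler and
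Roith~\cite{FR26} address the loss of performance under linear changes of
coordinates, and ask whether such guarantees hold for approximately separable
objectives. These results give sufficient conditions for success. We are not aware
of an exact exponent for the mass, or of a description of where either method can
stop. For simulated annealing, such a description is given by Hajek's
theorem~\cite{Hajek88}, which serves as our model.

\subsubsection{Contribution.}
We show that anisotropic CBO charges a fixed price
$\gamma=(2\lambda+\sigma^2)^2/(8\sigma^2)$ for each coordinate in which a competitor
differs from the consensus point, whatever the size of the difference. In particular,
the rate $p$ of~\cite{FKR22} can asymptotically be replaced by $d\gamma$, which is
optimal and independent of $r$ and $M$. Under linear growth of $\alpha$ this price
becomes an $\ell^0$ penalty. It locates the possible limits for general objectives,
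and we prove that its constant is attained by the nonlinear dynamics. Isotropic CBO
instead charges a single price for every move, which yields separations of order $d$
in both directions. Finally, we extend the dimension-independent choice of $\alpha$
in~\cite{BRV26} to approximately separable objectives, answering the question
of~\cite{FR26} at the mean-field level.

\subsubsection{Organization.}
Section~\ref{sec:main} states the main results, which are proved in
Section~\ref{sec:proofs}. Section~\ref{sec:examples} compares the diffusion types on
examples, and Section~\ref{sec:conclusion} concludes.

\subsubsection{Notation.}
The Euclidean norm is $|\cdot|$. The following notions refer to blocks:
$\|v\|_\infty:=\max_k|v_k|$, $\|v\|_0:=\#\{k:v_k\ne0\}$, and
$B_r^\infty(y):=\{v:\|v-y\|_\infty\le r\}$. The $k$th block marginal of $\rho_t$ is
$\rho_{t,k}$. We write $W_p$ for the Wasserstein distance and $\E[X;A]$ for
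$\E[X1_A]$. Positive constants $c,C$ may change from line to line.

\section{The Implicit Penalty in Mean-Field Law}\label{sec:main}

We first fix the setting and then present the results.

\subsection{Definition of Solutions and Existence}

\begin{definition}[Assumptions]
Throughout, $\sigma>0$, $\beta:=2\lambda-\sigma^2>0$, and the schedule
$t\mapsto\alpha_t>0$ is continuous. Moreover,
\begin{enumerate}[label=A\arabic*,leftmargin=30pt]
\item\label{A1} $\CE$ is locally Lipschitz and
$c_1|v|^2-c_2\le\CE(v)\le c_2(1+|v|^2)$ for some $c_1,c_2>0$;
\item\label{A2} $\rho_0=\bigotimes_k\rho_{0,k}$ has full support and finite moments of
all orders.
\end{enumerate}
\end{definition}

The Gaussian initialization used in~\cite{FKR22} satisfies~\ref{A2}. For every
locally bounded measurable input $m$, Equation~\eqref{eq:dyn} has a unique solution,
whose law we denote by $\rho^m_t$. Its blocks are independent, because $m$ is
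deterministic. Thus $\rho^m_t$ is a product measure, whether or not $\CE$ is separable.

\begin{definition}
A solution of the CBO dynamics is a curve $\rho=\rho^m$, where
$m:[0,\infty)\to\R^d$ is continuous and $m_t=v_{\alpha_t}(\rho_t)$ for all $t$.
We write $\pi_t:=\pi_{\alpha_t}(\rho_t)$.
\end{definition}

\begin{proposition}\label{prop:exist}
A solution exists.
\end{proposition}

The proof is in Section~\ref{sec:apriori}. Uniqueness will not be needed.

\subsection{Main Results}

The two constants that govern the dynamics are
\begin{equation}\label{eq:constants}
\theta=\theta_n:=1+\frac{n\beta}{2\sigma^2}>1,\qquad
\gamma=\gamma_n:=\frac{s^2\theta^2}{2}=\frac{(n\beta+2\sigma^2)^2}{8n\sigma^2}.
\end{equation}
Our first result describes the mass that a collapsing swarm leaves behind.

\begin{theorem}\label{thm:mass}
Let $\alpha$ be constant and let $\rho$ be a solution with $\rho_t\to\delta_x$
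narrowly. Let $y\in\R^d$, and let $r>0$ be smaller than every nonzero $|y_k-x_k|$. Then
\[
\lim_{t\to\infty}-\frac1t\log\rho_t\big(B_r^\infty(y)\big)=\gamma\,\|y-x\|_0 .
\]
\end{theorem}

The Gibbs weights compete with this loss of mass when $\alpha_t$ grows linearly. For
$\kappa>0$ we therefore define
\[
S_\kappa:=\Big\{x\in\R^d:\ \CE(x)\le\CE(y)+\frac\gamma\kappa\|y-x\|_0
\ \text{ for all }y\in\R^d\Big\}.
\]
These are the fixed points of the proximal map
$x\mapsto\argmin_y\{\CE(y)+\frac\gamma\kappa\|y-x\|_0\}$. For isotropic diffusion,
$S_\kappa$ is just the sublevel set $\{\CE\le\min\CE+\gamma_d/\kappa\}$.

\begin{theorem}\label{thm:select}
Let $\liminf_{t\to\infty}\alpha_t/t\ge\kappa>0$. Then every solution satisfies
\[
\int\dist(v,S_\kappa)\,d\pi_t(v)\to0\qquad\text{and}\qquad
\dist(m_t,\conv S_\kappa)\to0 .
\]
If $\rho_t\to\delta_x$ narrowly, then $x\in\conv S_\kappa$.
\end{theorem}

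The convex hull cannot be dropped: for an even double well and an even initial law,
$m\equiv0$ gives a solution under any schedule. The next result is a converse. It
loses $1/\theta$ in the count, which is less than one block.

\begin{theorem}\label{thm:trap}
Let $\alpha_t\le\bar\alpha+\kappa t$ with $\kappa\ge0$, and let $x\in\R^d$ satisfy
\begin{equation}\label{eq:trap}
\kappa\big(\CE(x)-\CE(y)\big)<\gamma\Big(\|y-x\|_0-\frac1\theta\Big)
\qquad\text{for all }y\ne x .
\end{equation}
For each $a\in(0,\gamma/\theta)$ there are $C,\varepsilon_0>0$, independent of
$\rho_0$, with the following property. If
$W_\theta(\rho_0,\delta_x)\le\varepsilon\le\varepsilon_0$, then for every solution
there is a point $\tilde x$ with
\[
|\tilde x-x|\le C\varepsilon,\qquad
W_\theta(\rho_t,\delta_{\tilde x})+|m_t-\tilde x|\le C\varepsilon e^{-at}
\quad\text{for all }t\ge0 .
\]
Full support of $\rho_0$ is not required.
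\end{theorem}

We call a point with this property a \emph{trap}. For $\kappa=0$ every point
satisfies~\eqref{eq:trap}, so the hypothesis of Theorem~\ref{thm:mass} holds for all
sufficiently concentrated initial laws.

The loss of $1/\theta$ arises because a moving consensus point spreads the swarm
again. Despite this feedback, the penalty in Theorem~\ref{thm:select} cannot be
lowered, already for the simplest objective.

\begin{theorem}\label{thm:cube}
Let $n=1$, $\CE(v)=|v|^2$ and $\kappa>0$. Consider all points $x$ such that
$\rho_t\to\delta_x$ for some solution with an initial law as in~\ref{A2} and a
schedule $\alpha_t=\alpha_0+\kappa t$, $\alpha_0>0$. The closure of this set is
\[
S_\kappa=\Big[-\sqrt{\gamma/\kappa},\sqrt{\gamma/\kappa}\Big]^d .
\]
\end{theorem}

\section{Proof of Theorems~\ref{thm:mass}--\ref{thm:cube}}\label{sec:proofs}

After a sketch, Sections~\ref{sec:moment}--\ref{sec:apriori} provide the tools, and
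Sections~\ref{sec:final} and~\ref{sec:cube} complete the proofs. By $X$ we denote a
single block with a locally bounded measurable input $m_t\in\R^n$, and with finite
initial moments of all orders. Its generator at time $t$ is $\CL_{m_t}$, where
\[
\CL_m:=-\lambda(z-m)\cdot\nabla+\frac{s^2}2|z-m|^2\Delta .
\]

\subsection{Proof Sketch}

On radial functions, written in the variable $\ell=\log|z|$, we have
\begin{equation}\label{eq:radial}
\CL_0=\frac{s^2}2\big(\partial_\ell^2-2\theta\,\partial_\ell\big),\qquad\text{hence}\qquad
\CL_0\big(e^{\theta\ell}g\big)=e^{\theta\ell}\Big(\frac{s^2}2g''-\gamma g\Big).
\end{equation}
For a frozen consensus point, the moment of order $\theta$ therefore decays at rate
$\gamma$, and no other moment decays faster. This gives upper bounds for the mass.

For lower bounds we cannot freeze the consensus point. Instead we keep mass in a wide
and distant annulus, where any bounded input looks like zero. The loss rate there is
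close to $\gamma$. Only in a final time interval of fixed length do we steer this mass
to the target. Independence of the blocks then produces the factor $\|y-x\|_0$.
For Theorem~\ref{thm:cube} we show that the consensus point moves monotonically, so
that its motion adds no mass on the side of the minimizer.

\subsection{Evolution of the Critical Moment}\label{sec:moment}

The mean $u_t:=\E X_t$ satisfies $\dot u=\lambda(m-u)$.

\begin{lemma}\label{lem:moment}
For $0\le a<\gamma/\theta$ there are $c,C>0$ such that, whenever $\varepsilon>0$ and
$|m_t-u_t|\le\varepsilon e^{-at}$ on $[0,T]$,
\[
\E|X_t-u_t|^\theta\le Ce^{-\theta at}\big(\varepsilon^\theta+e^{-ct}\,\E|X_0-u_0|^\theta\big)
\qquad\text{on }[0,T].
\]
\end{lemma}

\begin{proof}
The process $U_t:=e^{at}(X_t-u_t)/\varepsilon$ solves
$dU=(a-\lambda)U\,dt+s|U-g_t|\,dB$ with $|g_t|\le1$. Let
$\phi(z):=(1+|z|^2)^{\theta/2}$. By~\eqref{eq:radial}, the generator of $U$ maps
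$\phi$ to $(\theta a-\gamma+o(1))\phi$ as $|z|\to\infty$, uniformly in $|g_t|\le1$.
This is at most $C-c\phi$ everywhere. It\^o's formula and Gr\"onwall's inequality give
$\E\phi(U_t)\le e^{-ct}\E\phi(U_0)+C/c$, which implies the claim. \qed
\end{proof}

\subsection{A Sharp Lower Bound for the Probability Mass}

We begin with a moving version of the mollifier argument of~\cite{FKR22,FKR24}. It
uses a polynomial barrier in the manner of Krylov and Safonov~\cite{KS81}.

\begin{lemma}\label{lem:tube}
Let $\xi:[t_1,t_2]\to\R^n$ be Lipschitz, $\delta,A>0$ and $\Lambda\ge0$. Suppose that,
for almost every $t$ and all $|z-\xi_t|\le\delta$,
\[
|z-m_t|\le A,\qquad
\big\langle z-\xi_t,\ \dot\xi_t+\lambda(z-m_t)\big\rangle\ge-\Lambda|z-\xi_t||z-m_t| .
\]
Then, with $p:=\frac{3\Lambda^2}{2s^2}+\frac{3(n+2)^2s^2A^2}{8\delta^2}$,
\[
\PP\big(|X_{t_2}-\xi_{t_2}|\le\delta\big)\ge
e^{-1-p(t_2-t_1)}\,\PP\big(|X_{t_1}-\xi_{t_1}|\le\delta/2\big).
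\]
\end{lemma}

\begin{proof}
Put $a:=|z-m_t|$, $b:=|z-\xi_t|$, $h:=\delta^2-b^2$ and $\phi:=h_+^3$, which is
$C^2$ in $z$. Where $h>0$ we have $\nabla\phi=-6h^2(z-\xi_t)$ and
$\Delta\phi=24hb^2-6nh^2$. Hence
\begin{align*}
(\partial_t+\CL_{m_t})\phi&\ge-6\Lambda abh^2+12s^2a^2b^2h-3ns^2a^2h^2\\
&=h\big(6s^2a^2b^2-6\Lambda abh\big)+3s^2a^2h\big(2\delta^2-(n+2)h\big).
\end{align*}
By Young's inequality, the first bracket is at least $-3\Lambda^2h^2/(2s^2)$ and the
second is at least $-(n+2)^2h^2/(8\delta^2)$. Thus
$(\partial_t+\CL_{m_t})\phi\ge-p\phi$, and $e^{pt}\E\phi(t,X_t)$ is nondecreasing.
It remains to note that $\phi\le\delta^6$, and that
$\phi\ge\frac{27}{64}\delta^6\ge e^{-1}\delta^6$ for $b\le\delta/2$. \qed
\end{proof}

For a constant path $\xi$ one can always take $\Lambda=\lambda$.

\begin{proposition}\label{prop:lower}
Let the law of $X_0$ have full support, and let $M,r,\eta>0$. There are $c,t_*>0$ such
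that, for all $t\ge t_*$, all $|y|\le M$ and all inputs with $|m|\le M$ on $[0,t]$,
\[
\PP(|X_t-y|\le r)\ge c\,e^{-(\gamma+\eta)t}.
\]
\end{proposition}

\begin{proof}
We may assume $r\le1$. No constant below depends on $m$, $y$ or $t$.

\smallskip\noindent\textbf{Keeping mass far away:}
Define $\omega>0$ by $\frac92s^2\omega^2=\eta$. Let $g(\ell):=\sin^3(\omega\ell)$ on
$[0,\pi/\omega]$ and $g:=0$ elsewhere. Then $g\in C^2$, and on $[0,\pi/\omega]$
\[
g''=6\omega^2\sin(\omega\ell)-9\omega^2g,\qquad |g|+|g'|+|g''|\le C\sin(\omega\ell).
\]
For $R\ge M+2$ set $\phi(z):=|z|^\theta g(\ell)$, now with $\ell=\log(|z|/R)$. We have
\[
(\CL_m-\CL_0)\phi=\lambda m\cdot\nabla\phi+\frac{s^2}2\big(|z-m|^2-|z|^2\big)\Delta\phi .
\]
Together with~\eqref{eq:radial} this gives, on the support of $\phi$ and for $|m|\le M$,
\[
\CL_m\phi\ge-(\gamma+\eta)\phi+\big(3s^2\omega^2-CM/R\big)|z|^\theta\sin(\omega\ell),
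\]
where $C$ is independent of $R$. Fix $R$ so large that the last term is nonnegative.
Let $\Omega$ be a connected component of $\{R\le|z|\le Re^{\pi/\omega}\}$; there are two
if $n=1$. Testing with $\phi1_\Omega\in C_c^2$, whose initial expectation is positive,
we obtain
\begin{equation}\label{eq:reservoir}
\PP(X_t\in\Omega)\ge c\,e^{-(\gamma+\eta)t}\qquad\text{for all }t\ge0 .
\end{equation}

\noindent\textbf{Following the drift to the target:}
Choose $T$ with $e^{\lambda T}r/2=R$, and let $t\ge t_*:=T+1$. Every solution of
$\dot\xi=-\lambda(\xi-m)$ satisfies
\[
\xi_{t-T}=e^{\lambda T}(\xi_t-\bar m),\qquad
\bar m:=\lambda\int_{t-T}^te^{-\lambda(t-\tau)}m_\tau\,d\tau,\qquad|\bar m|\le M .
\]
Take $\xi_t:=y+\frac r2e$, where $e$ is a unit vector with
$\langle e,y-\bar m\rangle\ge0$. Then $\zeta:=\xi_{t-T}$ satisfies $R\le|\zeta|\le C$,
and the whole path is bounded. Lemma~\ref{lem:tube} with $\Lambda=0$ and $\delta=r/2$
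yields
\begin{equation}\label{eq:drift}
\PP(|X_t-y|\le r)\ge c\,\PP(|X_{t-T}-\zeta|\le r/4).
\end{equation}

\noindent\textbf{Concluding the proof:}
Let $\Omega$ be the component that meets the ray from $0$ through $\zeta$. Cover it by
a fixed finite family of balls of radius $r/8$ centered in $\Omega$.
By~\eqref{eq:reservoir}, one of them has mass at least $ce^{-(\gamma+\eta)t}$ at time
$t-T-1$. Join its center to $\zeta$ inside $\{|z|\ge R\}$ by a circular arc (absent if
$n=1$) and a radial segment. Traverse this path at constant, bounded speed during
$[t-T-1,t-T]$. Within distance $r/4$ of it we have $|z-m|\ge1$. Hence
Lemma~\ref{lem:tube} applies with $\delta=r/4$ and with $\Lambda$ equal to $\lambda$
plus the speed. It bounds the right-hand side of~\eqref{eq:drift} from below by
$ce^{-(\gamma+\eta)t}$. \qed
\end{proof}

\subsection{An A Priori Bound for the Consensus Point}\label{sec:apriori}

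If $\pi$ is the probability measure proportional to $e^{-\alpha F}\varrho$, then
Jensen's inequality gives, for every set $A$ of positive measure,
\begin{equation}\label{eq:jensen}
\int F\,d\pi\le-\frac1\alpha\log\int e^{-\alpha F}d\varrho
\le\sup_AF+\frac1\alpha\log\frac1{\varrho(A)} .
\end{equation}

\begin{lemma}\label{lem:apriori}
There are $M_0,C>0$ such that, for all $M\ge M_0$, $\alpha>0$, $t\ge0$ and all inputs
in~\eqref{eq:dyn} with $|m|\le M$ on $[0,t]$,
\[
|v_\alpha(\rho_t^m)|^2\le\int|v|^2\,d\pi_\alpha(\rho^m_t)
\le\frac{M^2}2+C\Big(1+\frac{1+t}\alpha\Big).
\]
\end{lemma}

\begin{proof}
Define $\epsilon>0$ by $c_2K\epsilon^2=c_1/2$. Apply Lemma~\ref{lem:tube} to each block
with $\xi=0$, $\delta=\epsilon M$ and $A=(1+\epsilon)M$. The resulting $p$ does not
depend on $M$. If $M_0$ is so large that $\rho_0(B^\infty_{\epsilon M_0/2}(0))\ge1/2$,
then $\rho^m_t(B^\infty_{\epsilon M}(0))\ge\frac12e^{-K(1+pt)}$. On this set
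$\CE\le c_2+c_1M^2/2$. The claim follows from~\eqref{eq:jensen} and~\ref{A1}. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:exist}]
We use a fixed point argument, as in~\cite{CCTT18}. By Lemma~\ref{lem:apriori}, the map
$\Phi(m)_t:=v_{\alpha_t}(\rho_t^m)$ sends a large ball of $C([0,1],\R^d)$ into itself.
Standard estimates for Lipschitz SDEs show that, on this ball, $\rho^m_t$ has bounded
second moments and is uniformly continuous in $(m,t)$ for $W_2$. By~\ref{A1},
$v_\alpha(\varrho)$ is jointly continuous in $\alpha>0$ and in $\varrho$ for the narrow
topology. It is thus uniformly continuous when $\alpha$ ranges in a compact set and the
second moment of $\varrho$ is bounded. So $\Phi$ is continuous with equicontinuous
image, and Schauder's theorem gives a fixed point. Full support was not used, and we can
repeat the argument on $[1,2],[2,3],\dots$ \qed
\end{proof}

\subsection{Proof of Theorems~\ref{thm:mass}--\ref{thm:trap}}\label{sec:final}

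In this section $u_t:=\E V_t$ and $Y_t:=V_t-u_t$.

\begin{proof}[Theorem~\ref{thm:select}]
The ratio $(1+t)/\alpha_t$ is bounded. Lemma~\ref{lem:apriori} with
$M=\max\{M_0,\max_{[0,T]}|m|\}$ gives $M^2\le\max\{M_0^2,C\}$, uniformly in $T$. Hence $m$
and the second moments of $\pi_t$ are bounded.

The set $S_\kappa$ contains $v^*$ and lies in a sublevel set of $\CE$. It is also closed,
being the intersection over $J\subset\{1,\dots,K\}$ and $z\in\R^d$ of the sets
$\{x:\CE(x)\le\CE(z_J,x_{J^c})+\gamma|J|/\kappa\}$.

Let $x\notin S_\kappa$. There are $y\in\R^d$ and $r>0$ such that, with
$J:=\{k:y_k\ne x_k\}$,
\[
\Delta:=\inf_{B_r^\infty(x)}\CE-\sup_{B_r^\infty(y)}\CE>\frac{\gamma|J|}\kappa .
\]
In the ratio of the $\rho_t$-masses of these two sets, the factors with $k\notin J$
cancel. Proposition~\ref{prop:lower} thus gives, for large $t$,
\[
\pi_t(B_r^\infty(x))\le\frac{\pi_t(B_r^\infty(x))}{\pi_t(B_r^\infty(y))}
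\le\frac{e^{-\alpha_t\Delta}}{\prod_{k\in J}\PP(|V_{t,k}-y_k|\le r)}
\le Ce^{-\alpha_t\Delta+(\gamma+\eta)|J|t}.
\]
This tends to zero for small $\eta$. By a finite covering, $\pi_t(A)\to0$ for every
compact $A$ disjoint from $S_\kappa$. The second moment bound now yields the first claim.
The second follows from the convexity of $\dist(\cdot,\conv S_\kappa)$.

Since $\dot u=\lambda(m-u)$, the mean is bounded and $\dist(u_t,\conv S_\kappa)\to0$. By
Lemma~\ref{lem:moment} with $a=0$, the moments of order $\theta>1$ of $\rho_t$ are bounded.
So $\rho_t\to\delta_x$ implies $u_t\to x$, which proves the last claim. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:trap}]
For nonempty $J\subset\{1,\dots,K\}$ and $\delta\in(0,1]$ let
\[
\Delta_J(\delta):=\sup\big\{\CE(u)-\CE(v):\ \|u-x\|_\infty\le\delta,\
|v_k-u_k|\le\delta\text{ for }k\notin J\big\}\ge0 .
\]
By continuity and coercivity, its limit as $\delta\to0$ equals $\CE(x)-\CE(y)$ for some
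$y$ that agrees with $x$ outside $J$. By~\eqref{eq:trap}, or by $\theta>1$ if $y=x$, the
product of this limit with $\kappa$ is less than $\gamma(|J|-1/\theta)$.

Let $q:=\min\{2,\theta\}>1$, and let $L$ be a Lipschitz constant of $\CE$ on
$B_2^\infty(x)$ for $\|\cdot\|_\infty$. It suffices to treat $a$ close to $\gamma/\theta$.
We can then fix $\delta$ such that
\begin{equation}\label{eq:delta}
\kappa L\delta<(q-1)a,\qquad\kappa\Delta_J(\delta)\le(\theta|J|-1)a\quad\text{for all }J\ne\emptyset.
\end{equation}

Suppose that $t=0$, or that $|m_\tau-u_\tau|\le\varepsilon e^{-a\tau}$ on $[0,t]$. By
Lemma~\ref{lem:moment} and $\dot u=\lambda(m-u)$ we have, for small $\varepsilon_0$,
\begin{equation}\label{eq:boot}
\|Y_t\|_{L^\theta}\le C\varepsilon e^{-at},\qquad|u_t-x|\le(1+\lambda/a)\varepsilon\le\delta .
\end{equation}
Put $w:=\exp(\alpha_t(\CE(u_t)-\CE(V_t)))$ and $A_t:=1+\bar\alpha+\kappa t$. As $\E Y_t=0$,
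\[
m_t-u_t=\frac{\E[Y_t(w-1)]}{\E w}.
\]
Markov's inequality gives $\E w\ge e^{-L}\PP(\|Y_t\|_\infty\le1/A_t)\ge e^{-L}/2$ for
small $\varepsilon_0$, uniformly in $t$. We split the numerator according to the value $J$
of the random set $\{k:|Y_{t,k}|>\delta\}$.

\smallskip\noindent\textbf{Case $J=\emptyset$:}
Here $|Y_t||w-1|\le CA_te^{L\delta A_t}|Y_t|^q$. The contribution is at most
$C\varepsilon^qA_te^{(\kappa L\delta-qa)t}$.

\smallskip\noindent\textbf{Case $J\ne\emptyset$:}
Here $|w-1|\le e^{A_t\Delta_J(\delta)}$ and $|Y_t|\le C\prod_{k\in J}|Y_{t,k}|^\theta$. By
independence, the contribution is at most
$C\varepsilon^{\theta|J|}e^{(\kappa\Delta_J(\delta)-\theta|J|a)t}$.

\smallskip
With~\eqref{eq:delta} we obtain
$|m_t-u_t|\le C\varepsilon^qe^{-at}\le\frac12\varepsilon e^{-at}$ for small $\varepsilon_0$.
By continuity, this bound and~\eqref{eq:boot} hold for all $t$. Then $u_t$ has a limit
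$\tilde x$ with $|u_t-\tilde x|\le\lambda\varepsilon e^{-at}/a$, and the theorem follows. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:mass}]
Narrow continuity of $v_\alpha$ gives $m_t\to x$, and hence $u_t\to x$.
Lemma~\ref{lem:moment} with $a=0$, started at later and later times, shows
$W_\theta(\rho_t,\delta_x)\to0$. We may thus apply Theorem~\ref{thm:trap} with $\kappa=0$
from a late time on. It gives $\E|V_t-x|^\theta\le C_ae^{-\theta at}$ for every
$a<\gamma/\theta$. If $y_k\ne x_k$, Markov's inequality and Proposition~\ref{prop:lower}
yield $\PP(|V_{t,k}-y_k|\le r)=e^{-\gamma t+o(t)}$. If $y_k=x_k$, this probability tends to
one. Taking the product over $k$ finishes the proof. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}\label{sec:cube}

\begin{proof}[Theorem~\ref{thm:cube}]
Setting coordinates to zero shows that $S_\kappa$ is the stated cube. It contains all
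limits by Theorem~\ref{thm:select}. Products of one-dimensional solutions with a common
schedule are solutions. It therefore suffices to take $d=1$ and $x$ with
\[
a:=\gamma-\kappa x^2>0,
\]
and to find, for all large $\alpha_0$, solutions whose limits tend to $x$ as
$\alpha_0\to\infty$. If $a>\gamma/\theta$, Theorem~\ref{thm:trap} provides them. So let
$a\le\gamma/\theta=(2\lambda+\sigma^2)/4<\lambda$. Then $x\ne0$, and by symmetry we may
assume $b:=-x>0$.

\smallskip\noindent\textbf{Construction:}
Let $q:=\min\{2,\theta\}$. Fix $a'\in(a/q,a)$, $T:=2/(\lambda-a)$, and
$0<\delta<\min\{1,b/2\}$ with
\begin{equation}\label{eq:par}
2\kappa b\delta<\min\{qa',\lambda\}-a,\qquad5\kappa\delta^2\le(\lambda-a)/4 .
\end{equation}
We use the equivalent equation $dX=-\lambda(X-m)dt+\sigma(X-m)dB$. Start from
$X_0\sim\mathcal N(x,1)$ and use the input $m\equiv x$ on $[0,t_0)$. From time $t_0$ on,
follow a solution of the CBO dynamics with $\alpha_t=\kappa t$. The law of $X_{t_0}$
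satisfies~\ref{A2}, so after a time shift this is a solution with $\alpha_0=\kappa t_0$.
Below, $t_0$ is large, and no constant depends on $t_0$ or on $t\ge t_0$.

By It\^o's formula, $m_t=\E[X_te^{-\kappa tX_t^2}]/\E e^{-\kappa tX_t^2}$ is $C^1$ on
$[t_0,\infty)$. Set $Z:=X-m$ and $G_{r,t}:=\exp(\sigma(B_t-B_r)-\theta\sigma^2(t-r))$. This
geometric Brownian motion, familiar in CBO from~\cite{HJK20}, satisfies
$\E G_{r,t}=e^{-\lambda(t-r)}$ and $\E G_{r,t}^\theta=e^{-\gamma(t-r)}$. Variation of
constants gives
\begin{equation}\label{eq:voc}
Z_t=G_{r,t}Z_r-\int_{(r,t]}G_{\tau,t}\,dm_\tau .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
0\le m_{t_0}-x\le e^{-a't_0},\qquad0<\dot m_t<e^{-a't}\quad\text{for all }t\ge t_0 .
\end{equation}

\noindent\textbf{The jump at $t_0$:}
We have $m_{t_0}-x=\E[Z'w_0(Z')]/\E w_0(Z')$, where $Z':=G_{0,t_0}Z_0$ and
$w_0(z):=e^{\kappa t_0(2bz-z^2)}$. The numerator is nonnegative, as $Z'$ is symmetric.
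Splitting at $Z'=\delta$ bounds it by
$Ce^{(2\kappa b\delta-\lambda)t_0}+Ce^{(\kappa x^2-\gamma)t_0}\le Ce^{-at_0}$. The
denominator is at least $c\,\PP(|Z'|\le1/t_0)\ge c/2$. This proves the first part
of~\eqref{eq:claim}.

\smallskip\noindent\textbf{An equation for $\dot m$:}
By continuity, it suffices to prove the second part of~\eqref{eq:claim} at a time
$t\ge t_0$, assuming it on $[t_0,t)$. Then $0\le m_t-x\le Ce^{-a't_0}$, so
$x\le m_t<0$. Since $m$ is nondecreasing, \eqref{eq:voc} gives $Z_\tau\le G_{0,\tau}Z_0$.
Together with Minkowski's inequality and $a'<\gamma/\theta$, this yields for $\tau\le t$
\begin{equation}\label{eq:moments}
\E(Z_\tau)_+\le Ce^{-\lambda\tau},\qquad\E(Z_\tau)_+^\theta\le Ce^{-\gamma\tau},\qquad
\|Z_\tau\|_{L^\theta}\le Ce^{-a'\tau}.
\end{equation}
The variable $\widehat Z:=G_{t-T,t}Z_{t-T}\ge Z_t$ satisfies the same bounds as $Z_t$.

Put $g(z):=m_t^2-(m_t+z)^2$, $w:=e^{\kappa tg}$ and $\psi(z):=zw(z)$, so that
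$\E\psi(Z_t)=0$. Differentiate the identity $\E[(X_t-m_t)e^{-\kappa tX_t^2}]=0$, multiply by
$e^{\kappa tm_t^2}$, and add a multiple of $\E\psi(Z_t)$. This gives
\begin{equation}\label{eq:mdot}
\dot m_t\,\E w(Z_t)=\E H(Z_t),\qquad H:=(\CL_0+\lambda+\kappa g)\psi .
\end{equation}
As above, $\E w(Z_t)\ge c$. The terms of $H$ that are linear in $z$ cancel:
\[
H(z)=z^2\Big(\frac{\sigma^2}2\psi''(z)-\lambda\kappa t\,g'(z)w(z)-\kappa(2m_t+z)w(z)\Big).
\]
Hence $|H|\le Ct^2z^2(1+|z|)^3w$ and $|H'|\le Ct^3e^{\kappa x^2t}$.

\smallskip\noindent\textbf{The upper bound:}
Call a term \emph{negligible} if it is $O(e^{-(a+c)t})$ for some $c>0$. Let
$I:=[b-\delta,b+\delta]$. We have $g(z)\le-z^2$ for $z\le0$, $g(z)\le2bz$ for $z\ge0$, and
$|m_t+z|\ge\delta/2$ outside $I$. Therefore
\begin{equation}\label{eq:regions}
\begin{aligned}
|H(z)|&\le Ct^2e^{2\kappa b\delta t}|z|^q&&\text{for }z\le\delta,\\
(1+z)^5w(z)&\le Ce^{\kappa(x^2-\delta^2/4)t}&&\text{for }z>\delta,\ z\notin I .
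\end{aligned}
\end{equation}
By~\eqref{eq:par} and~\eqref{eq:moments}, both $\E[|H(Z_t)|;Z_t\notin I]$ and
$\E[|H(\widehat Z)|;\widehat Z\notin I]$ are negligible. The event $Z_t\in I$ contributes at
most $Ct^2e^{(\kappa x^2-\gamma)t}$ to~\eqref{eq:mdot}. Thus
$\dot m_t\le Ct^2e^{-at}<e^{-a't}$.

\smallskip\noindent\textbf{Monotonicity:}
We first replace $Z_t$ by $\widehat Z$. If $\widehat Z\le\delta$, neither variable lies in
$I$. On the complementary event, \eqref{eq:voc} and the independence of Brownian increments
give
\begin{align*}
\E[\widehat Z-Z_t;\widehat Z>\delta]
&\le\delta^{-\theta}\,\E(Z_{t-T})_+^\theta\int_{(t-T,t]}\E\big[G_{t-T,t}^\theta G_{\tau,t}\big]dm_\tau\\
&\le Ce^{-(\gamma+a')t}.
\end{align*}
By the bound on $H'$, the difference between $\E H(Z_t)$ and
$\E[H(\widehat Z);\widehat Z>0]$ is negligible.

For $z_0>0$, the density of $G_{0,T}z_0$ on $(0,\infty)$ is
\[
k_T(z)=\frac1{z\sqrt{2\pi\sigma^2T}}\exp\Big(-\frac{\ell^2}{2\sigma^2T}-\theta\ell-\gamma T\Big),
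\qquad\ell=\log\frac z{z_0}.
\]
So $\partial_Tk_T\ge-(\gamma+\frac1{2T})k_T$, an elementary case of the Li--Yau
inequality~\cite{LY86}. Moreover $\int(\CL_0\psi)k_T=\int\psi\,\partial_Tk_T$, and $\psi\ge0$
on $(0,\infty)$. Conditioning on $Z_{t-T}$, we obtain
\[
\E[H(\widehat Z);\widehat Z>0]\ge
\E\Big[\Big(\lambda-\gamma-\frac1{2T}+\kappa g(\widehat Z)\Big)\psi(\widehat Z);\widehat Z>0\Big].
\]
On the right, the event $0<\widehat Z\le\delta$ contributes
$O(e^{(2\kappa b\delta-\lambda)t})$, which is negligible by~\eqref{eq:par}. The event
$\widehat Z>\delta$, $\widehat Z\notin I$ gives a negligible term by~\eqref{eq:regions}.

It remains to consider $I$. For fixed $\eta\in(0,\delta]$ and large $t_0$ we have
$g\ge x^2-5\eta^2$ on $[b-\eta,b+\eta]$. Taking $\eta=\delta$ shows that the factor in front
of $\psi$ is at least $(\lambda-a)/2$ on $I$. Next, $\widehat Z+m_{t-T}$ is the position at
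time $t$ for the input frozen at time $t-T$. Proposition~\ref{prop:lower} with $y=0$ and
$r=\eta/2$ therefore gives $\PP(|\widehat Z-b|\le\eta)\ge c_\eta e^{-(\gamma+\eta)t}$. So $I$
contributes at least $c_\eta e^{-(a+\eta+5\kappa\eta^2)t}$. For small $\eta$ and large $t_0$
this exceeds all negligible terms, and $\dot m_t>0$.

\smallskip\noindent\textbf{Concluding the proof:}
By~\eqref{eq:claim}, $m_t$ converges to a point within $Ce^{-a't_0}$ of $x$.
By~\eqref{eq:moments}, $X_t$ converges in $L^\theta$ to the same point. \qed
\end{proof}

\section{Examples in High Dimensions}\label{sec:examples}

We can now answer the question of the introduction. In the following statement
$v^{(j)}$ denotes a scalar coordinate, and ``isotropic'' means~\eqref{eq:dyn} with $n=d$.

\begin{corollary}\label{cor:compare}
Let $d\ge2$ and $\alpha_t=\alpha_0+\kappa t$ with $\kappa>0$. Measure the error by
$\operatorname{err}(v):=\max_j|v^{(j)}|^2$.
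\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item Let $\CE(v)=\sum_jf(v^{(j)})$ with $f(z)=z^2+\frac52(1-\cos2\pi z)$, the Rastrigin
function of~\cite{FKR22}. Every anisotropic solution satisfies
$\limsup_t\operatorname{err}(m_t)\le\gamma_1/\kappa$. For isotropic CBO, $(i,0,\dots,0)$ is a
trap for every integer $i$ with $i^2\le d\beta^2/(8\sigma^2\kappa)$.
\item Let $\CE=\operatorname{err}$. Every isotropic solution satisfies
$\limsup_t\operatorname{err}(m_t)\le\gamma_d/\kappa$. For anisotropic CBO, $(z,\dots,z)$ is a
trap whenever $z^2<\gamma_1(d-1/\theta_1)/\kappa$. At equal $\lambda$ and $\sigma$ we have
$\gamma_1(d-1/\theta_1)>\gamma_d$.
\item In (b), prescribe only the rate $\beta$. Isotropic CBO with $\sigma^2=d\beta/2$ has
asymptotic error at most $\beta/\kappa$. Anisotropic CBO has a trap of error
$(d-1)\beta/\kappa$ for every choice of $\lambda,\sigma$ with this rate.
\end{enumerate}
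\end{corollary}

\begin{proof}
(a) For $n=1$ and $x\in S_\kappa$, setting one coordinate to zero gives
$|x^{(j)}|^2\le f(x^{(j)})\le\gamma_1/\kappa$, and Theorem~\ref{thm:select} applies. For $n=d$,
the right-hand side of~\eqref{eq:trap} is $\beta\theta_d/4>d\beta^2/(8\sigma^2)$.

(b) The isotropic bound follows from Theorem~\ref{thm:select} and the convexity of $\CE$.
Any improvement of $(z,\dots,z)$ changes all $d$ coordinates, which gives~\eqref{eq:trap}.
By~\eqref{eq:constants},
\[
\gamma_1\Big(d-\frac1{\theta_1}\Big)-\gamma_d
=\frac{\sigma^2}2\Big(d-1-\frac1d\Big)+\frac{(2d-3)\beta}4>0 .
\]

(c) By~\eqref{eq:constants}, $\gamma_n\ge\beta$, with equality exactly if $\sigma^2=n\beta/2$.
Now use (b) and $\theta_1>1$. \qed
\end{proof}

These comparisons are worst-case over the initial law. The isotropic parameters in (c)
have $\lambda=(d+2)\beta/4$, so a discretization would need correspondingly small time steps.

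The advantage in (a) comes from the possibility of improving one coordinate at a time,
which does not require separability. This remains true on finite time intervals and at
fixed $\alpha$. The proof conditions on all coordinates but one, in the spirit of
Dobrushin~\cite{Dob70}.

\begin{proposition}\label{prop:approx}
Let $n=1$, $\rho_0=\varrho^{\otimes d}$, and $\CE(v)=\sum_kf_k(v_k)+U(v)$. Suppose that
$f_k(z)\ge z^2$ on $\R$, that $f_k(z)\le L|z|$ on $[-1,1]$, and that $U\in C^1$ satisfies
\[
|\partial_kU(v)|\le\sum_jH_{kj}|v_j|,\qquad H_{kj}\ge0,\qquad\sum_jH_{kj}\le\frac14
\quad\text{for all }k.
\]
For $\varepsilon\in(0,1)$ and $T>0$ there is
$\bar\alpha=\bar\alpha(\varepsilon,T,L,\varrho,\lambda,\sigma)$, independent of $d$, such that
every solution with constant $\alpha\ge\bar\alpha$ satisfies on $[0,T]$
\[
\|m_t\|_\infty\le\varepsilon,\qquad
\max_k\E V_{t,k}^2\le C(\varrho,\lambda,\sigma)\big(e^{-\beta t}+\varepsilon^2\big).
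\]
\end{proposition}

\begin{proof}
Let $r:=\varepsilon^2/(8(L+1))$. Suppose that $t=0$, or that $t\le T$ and $\|m\|_\infty\le1$ on
$[0,t]$. Lemma~\ref{lem:tube} gives $\rho_{t,k}([-r,r])\ge c_0$, with $c_0>0$ independent of
$d$ and $\alpha$.

Fix $k$ and the coordinates $v_j$, $j\ne k$. Let $F(z)$ be the value of $\CE$ at $v_k=z$ minus
its value at $v_k=0$. With $Q:=\sum_{j\ne k}H_{kj}v_j^2$, the bound on $\partial_kU$ gives
$|F(z)-f_k(z)|\le(z^2+Q)/2$. Under $\pi_t$, the conditional law of $v_k$ is proportional to
$e^{-\alpha F}\rho_{t,k}$. We apply~\eqref{eq:jensen} with $A=[-r,r]$ and integrate over the
other coordinates:
\[
\frac12\int v_k^2\,d\pi_t\le\int Q\,d\pi_t+(L+1)r+\frac1\alpha\log\frac1{c_0}.
\]
For the index $k$ that maximizes the left-hand side,
$\int Q\,d\pi_t\le\frac14\int v_k^2\,d\pi_t$. Hence
$\|m_t\|_\infty^2\le\varepsilon^2/2+4\alpha^{-1}\log(1/c_0)\le\varepsilon^2$ for large $\alpha$.
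By continuity this holds on all of $[0,T]$.

The mean $u$ and the variance $\Sigma$ of each coordinate solve $\dot u=\lambda(m-u)$ and
$\dot\Sigma=-\beta\Sigma+\sigma^2(m-u)^2$. As $2\lambda>\beta$, the second bound follows. \qed
\end{proof}

The proposition covers the objectives $\CE(v)=\sum_kf((Av)_k)$ with $A\approx\mathrm{Id}$, which
arise in~\cite{FR26} after an inexact change of coordinates. Let $f\in C^2$ satisfy $f(0)=0$,
$f(z)\ge z^2$ and $|f''|\le L$, as the Rastrigin function does, and put $N:=A-\mathrm{Id}$. Then
$U(v):=\CE(v)-\sum_kf(v_k)$ satisfies
\[
\partial_kU(v)=f'((Av)_k)-f'(v_k)+\sum_iN_{ik}f'((Av)_i).
\]
We may thus take $H=L(|N|+|N|^\top|A|)$, with absolute values understood entrywise. It
suffices that the row and column sums of $|N|$ be at most $1/(12L)$, in any dimension.

\section{Conclusion}\label{sec:conclusion}

After rescaling, the convergence rate does not distinguish anisotropic from isotropic CBO.
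The difference lies in the mass that a collapsing swarm keeps away from its consensus point.
Anisotropic diffusion pays the exponent $\gamma_1$ for each modified coordinate, while
isotropic diffusion pays $\gamma_d$ once. The former is therefore preferable when bad points
admit sparse improvements, and it is worse in the worst case.

Two questions remain open. For general objectives we have not determined the traps within the
margin $1/\theta$ between Theorems~\ref{thm:select} and~\ref{thm:trap}. Moreover, all our
results concern the mean-field dynamics, and we do not know for how long a finite swarm
follows the exponentially small masses on which they rest.

\begin{thebibliography}{99}
\bibitem{BRV25} Bonandin, S., Riedl, K., Veneruso, S.: Strong global convergence of the
consensus-based optimization algorithm. arXiv:2512.10654 (2025)
\bibitem{BRV26} Bonandin, S., Riedl, K., Veneruso, S.: Exploiting structure with anisotropic
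consensus-based optimization. arXiv:2607.10205 (2026)
\bibitem{CCTT18} Carrillo, J.A., Choi, Y.P., Totzeck, C., Tse, O.: An analytical framework for
consensus-based global optimization method. Math. Models Methods Appl. Sci. \textbf{28}(6),
1037--1066 (2018)
\bibitem{CJLZ21} Carrillo, J.A., Jin, S., Li, L., Zhu, Y.: A consensus-based global optimization
method for high dimensional machine learning problems. ESAIM Control Optim. Calc. Var.
\textbf{27}, S5 (2021)
\bibitem{Dob70} Dobrushin, R.L.: Prescribing a system of random variables by conditional
distributions. Theory Probab. Appl. \textbf{15}(3), 458--486 (1970)
\bibitem{FR26} Fiedler, C., Roith, T.: Consensus-based optimization for linearly separable
functions. arXiv:2609.01317 (2026)
\bibitem{FKR22} Fornasier, M., Klock, T., Riedl, K.: Convergence of anisotropic consensus-based
optimization in mean-field law. In: Applications of Evolutionary Computation, pp. 738--754.
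Springer (2022). arXiv:2111.08136
\bibitem{FKR24} Fornasier, M., Klock, T., Riedl, K.: Consensus-based optimization methods converge
globally. SIAM J. Optim. \textbf{34}(3), 2973--3004 (2024)
\bibitem{FS25} Fornasier, M., Sun, L.: Regularity and positivity of solutions of the
consensus-based optimization equation: unconditional global convergence. Preprint (2025)
\bibitem{HJK20} Ha, S.Y., Jin, S., Kim, D.: Convergence of a first-order consensus-based global
optimization algorithm. Math. Models Methods Appl. Sci. \textbf{30}(12), 2417--2444 (2020)
\bibitem{Hajek88} Hajek, B.: Cooling schedules for optimal annealing. Math. Oper. Res.
\textbf{13}(2), 311--329 (1988)
\bibitem{KS81} Krylov, N.V., Safonov, M.V.: A certain property of solutions of parabolic equations
with measurable coefficients. Math. USSR-Izv. \textbf{16}(1), 151--164 (1981)
\bibitem{LH26} Li, K., Huang, H.: A study of the PDE model for the anisotropic consensus-based
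optimization. arXiv:2611.22208 (2026)
\bibitem{LY86} Li, P., Yau, S.T.: On the parabolic kernel of the Schr\"odinger operator. Acta Math.
\textbf{156}, 153--201 (1986)
\bibitem{PTTM17} Pinnau, R., Totzeck, C., Tse, O., Martin, S.: A consensus-based model for global
optimization and its mean-field limit. Math. Models Methods Appl. Sci. \textbf{27}(1), 183--204
(2017)
\end{thebibliography}
\end{document}
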